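# Dual Low Rank Approximation at Sub-linear Cost: The Optimal Error Factor under Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Luan, Svadlenka and Zhao showed that CUR algorithms approximate a slightly perturbed random low rank matrix at sub-linear cost, within some factor from the optimal error. We study how small that factor can be made. Let an $m\times n$ factor-Gaussian matrix of rank $\rho$ be perturbed by white Gaussian noise whose level tends to 0. Suppose that $m$ and $n$ have the same order, that $\ln n\ll\rho\ll n$, and that an algorithm reads $c>1$ entries per degree of freedom.

For square matrices, reading whole rows and columns asymptotically loses a factor of at least $c/(c-1)$ in the root mean square Frobenius error, under any pivoting. By reading another fixed set of entries we come arbitrarily close to the square root of this factor, using $O(n\rho^3)$ flops. We prove that the square root is optimal among all non-adaptive algorithms, and that it stays optimal if an algorithm may reorder the rows and columns in any input-dependent way. For non-adaptive algorithms we also give an explicit lower bound that holds for all sizes and ranks.

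**Key Words:** Low-rank approximation (LRA), CUR LRA, Sub-linear cost, Cross-Approximation, Lower bounds, Matrix completion

**2020 Math. Subject Classification:** 65F55, 65Y20, 68Q17, 60B20

## 1 Introduction

**(1) Dual LRA: the problem and background.** An algorithm that reads a small part of a matrix cannot compute its low rank approximation (*LRA*) in the worst case. The paper [PLSZ19] therefore studies *dual LRA*, where the input is a perturbed random matrix of low rank, and applies Primitive, Cynical and Cross-Approximation (*C–A*) algorithms to it. Its authors point out that their error bounds exceed the optimum by certain factors. We ask how much of this loss is due to the algorithms and how much is forced by the number of entries read.

We consider the input

$$M=L+\tau Z,\qquad L=F\Sigma H^T. \tag{1.1}$$

Here $F\in\mathbb R^{m\times\rho}$, $H\in\mathbb R^{n\times\rho}$ and $Z\in\mathbb R^{m\times n}$ are independent standard Gaussian matrices, $\rho<n\le m$, and $\Sigma=\mathrm{diag}(\sigma_j)$ is fixed, with $\sigma_1\ge\dots\ge\sigma_\rho=1$. The synthetic tests of [PLSZ19] use this model with $\tau=10^{-10}$.

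For an algorithm with output $X$, define its *noise amplification* and its *error factor* $\gamma$ by

$$\mathrm{amp}:=\limsup_{\tau\to0}\frac{\mathbb E\|X-L\|_F^2}{\tau^2mn},\qquad \gamma^2:=\limsup_{\tau\to0}\frac{\mathbb E\|M-X\|_F^2}{\mathbb E\|M-M_\rho\|_F^2},$$

where the $\rho$-truncation $M_\rho$ is the best rank-$\rho$ approximation of $M$.

A matrix of rank $\rho$ has $N:=\rho(m+n-\rho)$ degrees of freedom. We let an algorithm read at most $q$ entries, and in our asymptotic results we assume that

$$n\to\infty,\quad m=O(n),\quad \sigma_1=O(1),\quad \frac{\rho}{\ln n}\to\infty,\quad \frac\rho n\to0,\quad \frac qN\to c\in(1,\infty). \tag{1.2}$$

This is the budget of a CUR LRA built on about $c\rho$ rows and $c\rho$ columns. Under (1.2) we have $\gamma^2=(1+o(1))(1+\mathrm{amp})$ by Lemma 2.1.

**(2) Earlier and new progress.** Zamarashkin and Osinsky [ZO21] bounded the average error of cross approximations from above. Huang [H26] computed the exact first-order error of canonical CUR LRA.

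For scattered entries, the oracle bound of [CP10] and the minimax bounds of [KLT11] and [NW12] correspond to amplification of order $N/q$. The value $N/q$ is attained in [CFMY19], but for $q\gg n\rho^2$. These lower bounds stay bounded as $q$ decreases to $N$. For uniformly random entries, the non-rigorous replica equations of [KKMSZ16] suggest the larger value $N/(q-N)$.

We prove that no fixed set of entries beats this larger value and that a suitable set attains it. The table states our bounds under (1.2), up to terms $o(1)$.

| Algorithms | $\mathrm{amp}$ | $\gamma^2$ |
|---|---|---|
| Whole rows and columns, any pivoting, $m=n$ (Theorem 3.3) | $\ge\frac{2c-1}{(c-1)^2}$ | $\ge\big(\frac c{c-1}\big)^2$ |
| Non-adaptive, or of limited adaptivity (Theorem 3.2) | $\ge\frac1{c-1}$ | $\ge\frac c{c-1}$ |
| Algorithm 4.1, any fixed $\epsilon>0$ (Theorem 4.1) | $\le\frac1{c-1}+\epsilon$ | $\le\frac c{c-1}+\epsilon$ |

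For example, at $c=1.1$ the error factor of any cross is at least 11, whereas the optimum is $\sqrt{11}\approx3.32$. Limited adaptivity (Definition 2.1) allows any input-dependent reordering of rows and columns. It covers the Primitive, Cynical and C–A algorithms, with any subalgorithm for selecting the generator.

For non-adaptive algorithms Theorem 3.1 gives a bound with no asymptotic assumptions. It is an equality for $q=mn$. For $q=N$ and $\rho=o(n)$ it gives $\mathrm{amp}\ge(2-o(1))\rho$.

**(3) Our techniques and their sources.** We reduce the lower bounds to the trace of an inverse operator by a form of the van Trees inequality (cf. [GL95]). This trace appears in [CP10] and [TN11]. Our main step bounds it for an arbitrary set of entries by removing one column of a Gaussian factor. Schur complements and Jensen's inequality are combined in a related way for regression with independent samples in [M22]; see also [EW26] on optimal sketching matrices.

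Our algorithm borrows the seeded chain of blocks from spatial coupling in compressed sensing [KMSSZ12], and the propagation of recovered rows and columns from [MJD09]. We analyze its spectrum by the resolvent method, which goes back to [MP67].

**(4) Limitations of our results.**

(a) We let $\tau\to0$ before $n\to\infty$, so our bounds describe the leading term of the error under small white noise.

(b) We do not prove the bound $1/(c-1)$ for algorithms that choose every single entry adaptively. That case remains open.

(c) Algorithm 4.1 always reads $o(mn)$ entries under (1.2), but our flop bound is sub-linear only if $\rho^3=o(n)$.

**(5) Organization of the paper.** Section 2 specifies the algorithms and reduces their errors to linear algebra. Section 3 contains the lower bounds, and Section 4 the matching algorithm. Appendix A lists the probabilistic estimates that we use.

## 2 Some background for dual LRA

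### 2.1 Patterns and algorithms

We write *whp* for "with probability tending to 1", $W^+$ for the Moore–Penrose pseudo inverse, and $P_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. A *pattern* $\Omega$ is a set of positions $(i,j)$, and $P_\Omega$ replaces all other entries of a matrix by zeros. We also view $\Omega$ as a bipartite graph whose *vertices* are the rows and columns.

An algorithm may know $m,n,\rho,\Sigma$ and $\tau$. In our lower bounds its arithmetic cost and the rank of its output are unrestricted.

**Definition 2.1.** An algorithm is *non-adaptive* if it chooses its pattern independently of $M$. It has *limited adaptivity* if it chooses, independently of $M$, a list of $\exp(o(\rho^2))$ *templates*, which are patterns of at most $q$ positions, and the entries it reads always lie in the image of a template under some permutations of rows and columns. The choice of the template from the list and both permutations may depend on $M$ in any way.

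Up to permutations, a union of $s$ submatrices is determined by the numbers of rows and columns in $2^s$ membership classes. Hence $(m+1)^{2^{s+1}}$ templates cover all such unions, and under (1.2) an algorithm that reads a bounded number of submatrices has limited adaptivity. Any number of C–A steps read the union of just two submatrices, and a Cynical algorithm reads three.

**Lemma 2.1.** *Under (1.2), $\gamma^2=(1+o(1))(1+\mathrm{amp})$ uniformly over all algorithms that read at most $q$ entries.*

*Proof.* Let $\Omega$ be the pattern read. Given $L$ and the entries read, the remaining noise is centered. Therefore

$$\mathbb E\|M-X\|_F^2=\tau^2mn+\mathbb E\|X-L\|_F^2-2\tau\,\mathbb E\langle P_\Omega Z,X-L\rangle.$$

For every $b>0$ we have $\mathbb E\|P_\Omega Z\|_F^2\le qb^2+mn\,\mathbb E[Z_{11}^2;\,|Z_{11}|>b]$, so $\mathbb E\|P_\Omega Z\|_F^2=o(mn)$. By the Cauchy–Schwarz inequality the third term is negligible relative to the sum of the first two. Finally, $\tau^{-2}\mathbb E\|M-M_\rho\|_F^2\to(m-\rho)(n-\rho)$ by the first-order expansion of the $\rho$-truncation and dominated convergence. □

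### 2.2 From an algorithm to its pattern

Let $\mathcal U$ and $\mathcal V$ be the ranges of $F$ and $H$. The tangent space at $L$ to the manifold of rank-$\rho$ matrices is

$$\mathcal T=\{YH^T+FY'^T:\ Y\in\mathbb R^{m\times\rho},\ Y'\in\mathbb R^{n\times\rho}\}=(\mathcal U^\perp\otimes\mathcal V^\perp)^\perp .$$

It has dimension $N$. Define the operator $A_\Omega:=P_{\mathcal T}P_\Omega P_{\mathcal T}$ on $\mathcal T$, and write $\mathrm{tr}\,A_\Omega^{-1}=\infty$ if it is singular. This trace does not increase when we enlarge $\Omega$.

**Lemma 2.2.** *Suppose that the entries read by a deterministic, possibly adaptive, algorithm always lie in some pattern of a fixed family $\mathfrak F$. Then*

$$\liminf_{\tau\to0}\tau^{-2}\,\mathbb E\|X-L\|_F^2\ge\mathbb E\min_{\Omega\in\mathfrak F}\mathrm{tr}\,A_\Omega^{-1}.$$

*Proof.* Write $\theta=(F,H)$, and let $\Omega$ be the pattern actually read. The likelihood of the answers is a product of Gaussian densities even when the positions are chosen adaptively. Hence, given the answers, $\theta$ has density proportional to $e^{-U}$, where

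$$U(\theta)=\tfrac12\|\theta\|_F^2+\tfrac1{2\tau^2}\|P_\Omega(L(\theta)-M)\|_F^2.$$

Fix $t>0$ and a smooth function $0\le\chi\le1$ with compact support in the set where $F$ and $H$ have full rank. On that set the differential $dL$ has range $\mathcal T$. For a position $(a,b)$ define a smooth vector field and a scalar function by

$$V:=\chi\,(dL)^+(A_\Omega+tI)^{-1}P_{\mathcal T}(e_ae_b^T),\qquad \psi:=V\cdot\nabla U-\mathrm{div}\,V.$$

Integration by parts in $\theta$, with the answers fixed, gives

$$\mathbb E[(L_{ab}-X_{ab})\psi]=\mathbb E\,(dL\,V)_{ab},\qquad \mathbb E\psi^2=\mathbb E\big[\nabla^2U(V,V)+\mathrm{tr}((dV)^2)\big].$$

Since $L-M=-\tau Z$ and there are finitely many patterns, the second expectation equals $\tau^{-2}\mathbb E\|P_\Omega\,dL\,V\|_F^2+O(1/\tau)$. Expand the inequality $\mathbb E(L_{ab}-X_{ab}-\tau^2\psi)^2\ge0$ and sum over $(a,b)$. This yields

$$\tau^{-2}\mathbb E\|X-L\|_F^2\ge\mathbb E\big[2\chi\,\mathrm{tr}(A_\Omega+tI)^{-1}-\chi^2\,\mathrm{tr}\big(A_\Omega(A_\Omega+tI)^{-2}\big)\big]-O(\tau).$$

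The expression in brackets is at least $\chi\min_{\Omega'\in\mathfrak F}\mathrm{tr}(A_{\Omega'}+tI)^{-1}$. Let $\tau\to0$, then $\chi\uparrow1$ and $t\downarrow0$. □

For each $\tau$, a randomized algorithm has a value of its random seed at which the expected error is no larger. For fixed $m$ and $n$ there are finitely many families $\mathfrak F$. So the lower bounds that we deduce from Lemma 2.2 hold for randomized algorithms too.

## 3 Lower bounds on the errors of dual LRA

### 3.1 Non-adaptive algorithms: a bound for all sizes and ranks

**Theorem 3.1.** *Let $1\le\rho<n\le m$ and $N\le q\le mn$. Every non-adaptive algorithm that reads at most $q$ entries of the matrix (1.1) satisfies*

$$mn\cdot\mathrm{amp}\ \ge\ \rho^2+\frac{\rho(m-\rho)^2(n-\rho+1)}{q-N+m-\rho}+\frac{\rho(n-\rho)^2(m-\rho+1)}{q-N+n-\rho}. \tag{3.1}$$

*Proof.* By Lemma 2.2 it suffices to bound $\mathbb E\,\mathrm{tr}\,A_\Omega^{-1}$ for a fixed pattern of exactly $q$ positions. We may assume that $P_\Omega$ is almost surely injective on $\mathcal T$, since otherwise the expectation is infinite.

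Gram–Schmidt orthogonalization of $F$ and $H$ gives independent, uniformly distributed orthonormal frames $u_1,\dots,u_\rho$ and $v_1,\dots,v_\rho$. We have the orthogonal decomposition

$$\mathcal T=(\mathcal U\otimes\mathcal V)\ \oplus\ \bigoplus_{a=1}^\rho(\mathcal U^\perp\otimes v_a)\ \oplus\ \bigoplus_{a=1}^\rho(u_a\otimes\mathcal V^\perp).$$

We bound the traces of the corresponding diagonal blocks of $A_\Omega^{-1}$. The first trace is at least $\rho^2$ because $A_\Omega\preceq I$.

Fix $a$. Write $\mathcal B:=\mathcal U^\perp\otimes v_a$, let $\mathcal T'$ be its orthogonal complement in $\mathcal T$, and let $\mathcal V'$ be the span of the vectors $v_b$ with $b\ne a$. Then $\mathcal T'^\perp=\mathcal U^\perp\otimes\mathcal V'^\perp$. Let $\mathcal S$ be the space of the matrices of $\mathcal T'^\perp$ supported on $\Omega$. It is determined by $\mathcal U$ and $\mathcal V'$, and

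$$\dim\mathcal S=q-\dim\mathcal T'=q-N+m-\rho.$$

The block of $A_\Omega^{-1}$ on $\mathcal B$ is the inverse of a Schur complement $S$, whose quadratic form is

$$\langle B,SB\rangle=\min_{T'\in\mathcal T'}\|P_\Omega(B+T')\|_F^2=\|P_{\mathcal S}B\|_F^2,\qquad B\in\mathcal B.$$

Thus $\mathrm{tr}\,S=\mathrm{tr}(P_{\mathcal S}P_{\mathcal B})$. Given $\mathcal U$ and $\mathcal V'$, the vector $v_a$ is uniform on the unit sphere of $\mathcal V'^\perp$. So the conditional mean of $P_{\mathcal B}$ is $P_{\mathcal T'^\perp}/(n-\rho+1)$, and

$$\mathbb E\,\mathrm{tr}\,S=\frac{q-N+m-\rho}{n-\rho+1}.$$

Since $\mathrm{tr}\,S^{-1}\ge(m-\rho)^2/\mathrm{tr}\,S$, Jensen's inequality gives $\mathbb E\,\mathrm{tr}\,S^{-1}\ge(m-\rho)^2/\mathbb E\,\mathrm{tr}\,S$. Summing over $a$ gives the second term of (3.1). The third follows by transposition. □

**Remark 3.1.** For $q=mn$ the right-hand side of (3.1) equals $N$, which is attained by $X=M_\rho$. For $\rho=o(n)$ the theorem gives

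$$\mathrm{amp}\ge(1-o(1))\Big(\frac{\rho m}{q-N+m}+\frac{\rho n}{q-N+n}\Big).$$

### 3.2 A regularized trace

To handle adaptivity we need a version of $\mathrm{tr}\,A_\Omega^{-1}$ that concentrates. Write

$$\bar N:=\rho(m+n),\qquad \alpha:=\sqrt{m/\bar N},\qquad \beta:=\sqrt{n/\bar N},\qquad \mu:=mn/\bar N,$$

so that $\alpha,\beta\le\rho^{-1/2}$. Define $D(Y,Y'):=\alpha YH^T+\beta FY'^T$, and let $J$ be the $|\Omega|\times\bar N$ matrix of $P_\Omega D$. If $f_i^T$ and $h_j^T$ denote the rows of $F$ and $H$, then the row of $J$ at a position $e=(i,j)$ is

$$x_e=(\alpha\,e_i\otimes h_j,\ \beta\,e_j\otimes f_i).$$

Fix $t>0$; the constants in our estimates may depend on it. Write

$$Q:=(J^TJ+tI)^{-1},\qquad \tilde Q:=(JJ^T+tI)^{-1},\qquad \varphi_\Omega:=\mathrm{tr}\,Q/\bar N.$$

Let $g_t(x)$ be the positive root of $tg^2+(t+x)g=1$. For $x\ge0$ it increases to $1/x$ as $t\downarrow0$. Notice also that

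$$\frac{\mathrm{tr}\,A_\Omega^{-1}}{mn}=\frac{\mathrm{tr}(\mu A_\Omega)^{-1}}{\bar N}. \tag{3.2}$$

**Lemma 3.1.** *Under (1.2), whp $\mathrm{tr}(\mu A_\Omega+tI)^{-1}/\bar N=\varphi_\Omega+o(1)$ simultaneously for all patterns.*

*Proof.* We have $DD^T(T)=\mu(THH^T/n+FF^TT/m)$. By Theorem A.2(i), whp the operator $B:=DD^T/\mu$ on $\mathcal T$ lies between $(1\pm o(1))(I+P_{\mathcal U\otimes\mathcal V})$. The spectrum of $J^TJ$ consists of $\rho^2$ zeros and the spectrum of $(\mu A_\Omega)^{1/2}B(\mu A_\Omega)^{1/2}$. Within factors $1+o(1)$, the latter is the spectrum of a positive semidefinite perturbation of $\mu A_\Omega$ of rank at most $\rho^2$. So the two traces differ by at most $2\rho^2/t+o(N)=o(N)$. □

**Lemma 3.2.** *For every fixed pattern of at most $q$ positions, $\mathbb E\varphi_\Omega\ge g_t\big((q-\bar N+m)/\bar N\big)$.*

*Proof.* Write $g:=\mathbb E\varphi_\Omega$. Let $J_1$ consist of the $m$ columns of $J$ that correspond to the $a$th column of $Y$, and let $J_2$ consist of all other columns. The block $J_1$ depends only on the $a$th column of $H$, which does not occur in $J_2$. Furthermore $\mathbb E J_1J_1^T=\alpha^2I$.

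The corresponding diagonal block of $Q$ is $(tI+tJ_1^T\tilde Q_2J_1)^{-1}$, where $\tilde Q_2=(J_2J_2^T+tI)^{-1}$. As in the proof of Theorem 3.1, its expected trace is at least

$$\frac{m^2}{tm+\alpha^2t\,\mathbb E\,\mathrm{tr}\,\tilde Q_2}.$$

The matrix $t(\tilde Q_2-\tilde Q)$ has rank at most $m$ and norm at most 1. Hence

$$t\,\mathrm{tr}\,\tilde Q_2\le m+t\,\mathrm{tr}\,\tilde Q\le m+q-\bar N+t\,\mathrm{tr}\,Q.$$

So the expected trace of the block is at least $m/(t+x+tg)$, where $x=(q-\bar N+m)/\bar N$. Likewise each column of $Y'$ contributes at least $n/(t+x+tg)$. Summing over all $2\rho$ blocks gives $g(t+x+tg)\ge1$. □

### 3.3 Algorithms of limited adaptivity

**Theorem 3.2.** *Under (1.2), every algorithm of limited adaptivity satisfies $\mathrm{amp}\ge\frac1{c-1}-o(1)$.*

*Proof.* Let $\mathfrak L$ be the list of templates. We show that whp $\varphi_\Omega$ is close to its mean for all permuted templates at once. A single union bound is too weak when some vertices have large degrees, so we expose the vertices in groups, in order of decreasing degree.

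Let $d_v$ be the degree of a vertex $v$, and let $z_v$ be its vector $f_i$ or $h_j$. We have $d(\mathrm{tr}\,Q)=-2\,\mathrm{tr}(Q^2J^TdJ)$ and $\|JQ^2\|\le t^{-3/2}$. The nuclear norm of $dJ$ is at most the sum of the norms of its rows. Therefore

$$|d\varphi_\Omega|\le\lambda\sum_vd_v\|dz_v\|,\qquad \lambda:=2t^{-3/2}\rho^{-1/2}/\bar N. \tag{3.3}$$

Fix a template and number its vertices so that $d_1\ge d_2\ge\cdots$. Each fixed pair of permutations assigns independent Gaussian vectors to these vertices. For $k=0,1,\dots$, let $\Delta_k$ be the conditional mean of $\varphi_\Omega$ given the vectors of the vertices numbered below $2^{k+1}$, minus its conditional mean given those numbered below $2^k$. Then $\varphi_\Omega-\mathbb E\varphi_\Omega=\sum_k\Delta_k$. By (3.3) and Theorem A.1(i),

$$\Pr\{|\Delta_k|>\lambda\,2^{k/2}d_{2^k}\,u\}\le2e^{-u^2/2}.$$

The variable $\Delta_k$ depends on the permutations only through the images of fewer than $2^{k+1}$ vertices. So all templates and permutations produce at most $|\mathfrak L|\,m^{2^{k+1}}$ such variables. Take $u^2=2\ln|\mathfrak L|+2^{k+3}\ln m$. With probability $1-O(m^{-2})$, all permuted templates then satisfy

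$$|\varphi_\Omega-\mathbb E\varphi_\Omega|=O(\lambda)\Big(\sqrt{\ln m}\sum_k2^kd_{2^k}+\sqrt{\ln|\mathfrak L|}\sum_k2^{k/2}d_{2^k}\Big).$$

The first sum is at most $2\sum_vd_v\le4q$. The second is $O(\sqrt{mq})$ because $d_{2^k}\le\min\{m,2q/2^k\}$. Hence the deviation is

$$O\Big(\sqrt{\ln m/\rho}+\sqrt{\ln|\mathfrak L|}\,/\rho\Big)=o(1).$$

By (3.2) and Lemmas 3.1 and 3.2, whp all permuted templates satisfy $\mathrm{tr}\,A_\Omega^{-1}/(mn)\ge g_t(c-1)-o(1)$. Apply Lemma 2.2, let $n\to\infty$, and then let $t\downarrow0$. □

### 3.4 Algorithms that read whole rows and columns

**Theorem 3.3.** *Assume (1.2) and $m=n$. Every algorithm that reads only whole rows and columns, chosen in any adaptive way and containing at most $q$ entries in total, satisfies*

$$1+\mathrm{amp}\ge\Big(\frac c{c-1}\Big)^2-o(1).$$

*Proof.* Let $\Omega$ be the cross of a set $\mathcal I$ of $k$ rows and a set $\mathcal J$ of $l$ columns, with complements $\mathcal I'$ and $\mathcal J'$. The bound $|\Omega|\le q$ implies $k+l\le(2c+o(1))\rho$. We may assume $k,l\ge\rho$, since otherwise $A_\Omega$ is singular. Write $P:=F_{\mathcal I',:}F_{\mathcal I,:}^+$ and $P':=H_{\mathcal J',:}H_{\mathcal J,:}^+$. Substitution shows that every $T\in\mathcal T$ satisfies

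$$T_{\mathcal I',\mathcal J'}=T_{\mathcal I',\mathcal J}P'^T+PT_{\mathcal I,\mathcal J'}-PT_{\mathcal I,\mathcal J}P'^T. \tag{3.4}$$

Fix $F$ and $H$, and let $T\in\mathcal T$ be random, with $P_\Omega T$ standard Gaussian on $P_\Omega\mathcal T$. Then $\mathrm{tr}\,A_\Omega^{-1}=\mathbb E\|T\|_F^2$. The space $P_\Omega\mathcal T$ contains the three mutually orthogonal spaces

$$\mathbb R^{\mathcal I'}\otimes\mathrm{range}(H_{\mathcal J,:}),\qquad \mathrm{range}(F_{\mathcal I,:})\otimes\mathbb R^{\mathcal J'},\qquad \mathrm{range}(F_{\mathcal I,:})\otimes\mathrm{range}(H_{\mathcal J,:}).$$

The three terms of (3.4) depend only on the respective projections of $P_\Omega T$, which are independent and standard Gaussian. Hence

$$\mathrm{tr}\,A_\Omega^{-1}=N+(n-k)\|P'\|_F^2+(n-l)\|P\|_F^2+\|P\|_F^2\|P'\|_F^2. \tag{3.5}$$

Next, $\|P\|_F^2\ge\sigma_\rho(F)^2\|F_{\mathcal I,:}^+\|_F^2-\rho$, and

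$$\|F_{\mathcal I,:}^+\|_F^2\ge\rho^{-1}\,\mathrm{tr}\big(F_{\mathcal I,:}^TF_{\mathcal I,:}/\rho+tI\big)^{-1}.$$

The proof of Lemma 3.2, applied to $F_{\mathcal I,:}/\sqrt\rho$ with single columns as blocks, shows that the right-hand side has mean at least $g_t((k-\rho+1)/\rho)$. It is $O(1/\rho)$-Lipschitz in $F_{\mathcal I,:}$, and there are $\exp(O(\rho\ln n))$ sets $\mathcal I$. By Theorems A.1(i) and A.2(i), whp $\|P\|_F^2/n\ge g_t(k/\rho-1)-o(1)$ for all these sets. The analogous bound holds for $P'$.

Now (3.5) and Lemma 2.2 give

$$1+\mathrm{amp}\ge\min_{x,y\ge0,\ x+y\le2(c-1)}(1+g_t(x))(1+g_t(y))-o(1).$$

By monotonicity and compactness, as $t\downarrow0$ this minimum tends to the minimum of $(1+1/x)(1+1/y)$. That minimum is reached at $x=y=c-1$ because $\ln(1+1/x)$ is convex and decreasing. □

**Remark 3.2.** By [H26, equation (12)], the first-order mean square error coefficient of canonical CUR LRA is given by (3.5) with $n-\rho$ in place of $n-k$ and $n-l$. For fixed index sets, $P$ and $P'$ are independent and $\mathbb E\|P\|_F^2=(n-k)\rho/(k-\rho-1)$. So for $k=l\sim c\rho$ the mean of this coefficient for the Primitive algorithm already meets the bound of Theorem 3.3.

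## 4 An algorithm that reaches the lower bound

### 4.1 The pattern and the algorithm

Assume (1.2). Fix $c_0\in(1,c)$ and an integer $K\ge2$ such that $c_0+2/K<c$. Partition the rows into sets $R_1,\dots,R_K$ of equal size $m_1$ and a set $R_0$ of fewer than $K$ rows. Partition the columns into sets $C_1,\dots,C_K$ of equal size $n_1$ and a set $C_0$ with $2\rho\le|C_0|<2\rho+K$. Write $R_{K+1}:=R_1$.

Our pattern $\Omega$ is the union of the *seed* $(R_0\cup R_1)\times C_0$ and a random pattern $\Omega_1$. For $k=1,\dots,K$, the pattern $\Omega_1$ independently includes

- each position of $R_k\times C_k$ with probability $c_0\rho/m_1$, and
- each position of $R_{k+1}\times C_k$ with probability $c_0\rho/n_1$.

Define the *layers* $V_1:=R_0\cup R_1$ and $V_2:=C_0\cup C_1$, and $V_{2k-1}:=R_k$ and $V_{2k}:=C_k$ for $2\le k\le K$. The *parents* of a vertex of $V_1$ are the columns of $C_0$. The parents of any other vertex are its neighbors in the preceding layer.

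Call $\Omega$ *regular* if $|\Omega|\le q$, every vertex has at least $c_1\rho$ parents, and every vertex outside $C_0$ has at most $c_2\rho$ neighbors. Here $c_1:=\min\{2,(1+c_0)/2\}>1$, and $c_2$ is a large constant. Since $\rho/\ln n\to\infty$, Chernoff's bound shows that $\Omega$ is regular whp.

The algorithm keeps a vector $\hat w_v\in\mathbb R^\rho$ for each vertex. For a set $S$ of neighbors of $v$, let $\hat W_S$ have the rows $\hat w_u^T$, $u\in S$, and let $M_{v,S}$ be the vector of the entries of $M$ joining $v$ to $S$. To *refit $v$ on $S$* means to set $\hat w_v:=\hat W_S^+M_{v,S}$.

**Algorithm 4.1.** [LRA from a seeded chain of sparse blocks.]

INPUT: The entries of $M$ on a regular pattern $\Omega$, the noise level $\tau$, and an integer $s$.

OUTPUT: A matrix $X$ of rank at most $\rho$, in factored form.

COMPUTATIONS:

1. Compute the matrix of the $\rho$ top left singular vectors of the seed, and use it as $\hat W_{V_1}$.
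2. For $\ell=2,\dots,2K$, refit every vertex of $V_\ell$ on its parents.
3. Refit every column on all its neighbors. Then perform $s$ *sweeps*, each refitting every row and then every column on all its neighbors.
4. Output $X=(\hat w_i^T\hat w_j)_{i,j}$, or $X=0$ if that matrix has Frobenius norm above $1/\tau$.

*Cost bounds.* A refit on $S$ takes $O(|S|\rho^2)$ flops, and the SVD of the seed takes $O(m\rho^2)$. For constant $s$ the algorithm uses $O(q\rho^2)$ flops and $O(q)$ memory cells.

**Theorem 4.1.** *Assume (1.2) and fix $\epsilon>0$. There are constants $c_0$, $K$ and $s$, and for every large $n$ a regular pattern, such that Algorithm 4.1 has $\mathrm{amp}\le\frac1{c-1}+\epsilon$.*

In the proof, the random part of the pattern controls the bulk of the spectrum of $A_\Omega$, and the seeded chain bounds its least eigenvalue.

### 4.2 The regularized trace of the random pattern

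**Lemma 4.1.** *For fixed $t>0$, $\mathbb E\varphi_{\Omega_1}\le\frac1{c_0-1}+o(1)$, where the expectation is over $F$, $H$ and $\Omega_1$.*

*Proof.* Write $g:=\mathbb E\varphi_{\Omega_1}\le1/t$. Let $e$ be a position in one of the $2K$ blocks, say $R\times C$, and let $p_e=o(1)$ be its inclusion probability. Define $u_e:=x_e^TQ^{(e)}x_e$, where $Q^{(e)}$ is the matrix $Q$ of the pattern $\Omega_1\setminus\{e\}$. By the Sherman–Morrison formula and independence,

$$1-tg=\frac1{\bar N}\sum_ep_e\,\mathbb E\frac{u_e}{1+u_e},\qquad\text{where}\quad\sum_ep_e=(c_0+o(1))\bar N.$$

We show that $u_e-g\to0$ in probability, uniformly in $e$. Then $c_0g/(1+g)\le1+o(1)$, and the lemma follows.

*The mean of $u_e$.* Since $p_e=o(1)$, we have $\mathbb Eu_e=\mathbb E\,x_e^TQx_e+o(1)$. By symmetry we may average the latter expectation over $e=(i,j)\in R\times C$. Partition $Q$ into $\rho\times\rho$ blocks indexed by pairs of vertices. Then

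$$x_e^TQx_e=\alpha^2h_j^TQ_{ii}h_j+\beta^2f_i^TQ_{jj}f_i+2\alpha\beta\,h_j^TQ_{ij}f_i.$$

Since $\|Q\|_F^2\le\bar N/t^2$, the Cauchy–Schwarz inequality bounds the expected average of the last term by $O(\sqrt{\bar N/(mn)})=o(1)$. By Theorem A.2(i), the averages of $h_jh_j^T$ over $C$ and of $f_if_i^T$ over $R$ differ from $I$ by $o(1)$ in expected norm. Both $\alpha^2/m_1$ and $\beta^2/n_1$ equal $(1+o(1))K/\bar N$. Therefore

$$\mathbb Eu_e=\frac K{\bar N}\,\mathbb E\sum_{v\in R\cup C}\mathrm{tr}\,Q_{vv}+o(1)=g+o(1).$$

The last equality holds because the law of $\Omega_1$ is invariant under the cyclic shift of the blocks, while $R_0\cup C_0$ contributes only $O(\rho^2)$ to $\mathrm{tr}\,Q$.

*The concentration of $u_e$.* Now let $J$ and $\tilde Q$ belong to the pattern $\Omega_1\cup\{e\}$, so that $t\tilde Q_{ee}=1/(1+u_e)$. For any vectors $a$ and $b$, the definition of $D$ gives

$$|a^T(dJ)b|\le\rho^{-1/2}\|a\|\,\|b\|\,\|(dF,dH)\|_F.$$

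Also $\|\tilde Q\|\le1/t$ and $\|J^T\tilde Q\|\le t^{-1/2}$. Hence, for a fixed pattern, every entry of $\tilde Q$ is an $O(\rho^{-1/2})$-Lipschitz function of $(F,H)$. In particular the conditional variance of $\tilde Q_{ee}$ is $O(1/\rho)$.

Replacing $h_j$ by $-h_j$ conjugates $JJ^T$ by the diagonal sign matrix that equals $-1$ at the positions of column $j$. The same holds for $f_i$ and row $i$. Two distinct positions differ in their row or their column, so every off-diagonal entry of $\tilde Q$ has conditional mean 0. By Theorem A.1(i),

$$\mathbb E\max_{e'\ne e}\tilde Q_{ee'}^4=O\big((\ln m/\rho)^2\big).$$

Removing a position $e'$ changes $\tilde Q_{ee}$ by $\tilde Q_{ee'}^2/\tilde Q_{e'e'}$, and $1/\tilde Q_{e'e'}\le t+\|x_{e'}\|^2$. Apply Theorem A.1(ii) to $(F,H)$ and the inclusion indicators, and use $\sum_{e'}\tilde Q_{ee'}^2\le t^{-2}$. This gives

$$\mathrm{Var}\,\tilde Q_{ee}\le O(1/\rho)+t^{-2}\,\mathbb E\Big[\max_{e'\ne e}\tilde Q_{ee'}^2\ \max_{e'}(t+\|x_{e'}\|^2)^2\Big]=O(\ln m/\rho).$$

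Thus $1/(1+u_e)$ concentrates. Since $u_e\le\|x_e\|^2/t$ has a bounded second moment, $u_e-\mathbb Eu_e\to0$ in probability. □

Adding the seed can only decrease $\varphi$, and the pattern is regular whp. So for every fixed $t$ and all large $n$ there is a regular pattern such that

$$\mathbb E_{F,H}\,\varphi_\Omega\le\frac1{c_0-1}+o(1). \tag{4.1}$$

### 4.3 Stability of the chain

Fix a regular pattern. Write $w_i:=\Sigma f_i$ for a row and $w_j:=h_j$ for a column, so that $L_{ij}=w_i^Tw_j$. For a set $S$ of vertices let $W_S$ have the rows $w_u^T$, $u\in S$, and use the notation $\delta_S$ similarly for other vectors $\delta_u$. Let $\kappa\ge1$ be the least number such that

- $\|W_S^+\|\le\kappa/\sqrt\rho$ whenever $S$ is the set of parents of a vertex,
- $\|W_S\|\le\kappa\sqrt\rho$ whenever $S$ is the set of neighbors of a vertex outside $C_0$, and
- $\|F\Sigma\|\le\kappa\sqrt m$ and $\|H\|\le\kappa\sqrt m$.

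Theorem A.2 and a union bound give constants $\kappa_0,\eta>0$, the same for all regular patterns, such that $\Pr\{\kappa>\kappa_0u\}=O(m\,u^{-\eta\rho})$ for $u\ge1$. Hence

$$\mathbb E[\kappa^r;\ \kappa>2\kappa_0]\to0\quad\text{for every fixed }r. \tag{4.2}$$

Write $\Lambda:=3\kappa(3\kappa^2)^{2K}$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the spaces $\{P_\Omega(YH^T)\}$ and $\{P_\Omega(FY'^T)\}$, whose sum is $P_\Omega\mathcal T$.

**Lemma 4.2.** *(i) Let $E$ be an $m\times n$ matrix. Suppose that vectors $\delta_v\in\mathbb R^\rho$ satisfy $\|\delta_{V_1}\|_F\le2\kappa\rho^{-1/2}\|P_\Omega E\|_F$ and that every vertex $v\notin V_1$, with parent set $S$, satisfies*

$$\delta_v=W_S^+(E_{v,S}-\delta_Sw_v). \tag{4.3}$$

*Then $\kappa\sqrt\rho\,\|\delta\|_F\le\frac\Lambda3\|P_\Omega E\|_F$.*

*(ii) Every $T\in\mathcal T$ satisfies $\|T\|_F\le\Lambda\sqrt{m/\rho}\,\|P_\Omega T\|_F$.*

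*(iii) Every $B\in P_\Omega\mathcal T$ satisfies $\|(I-\Pi_2)(I-\Pi_1)B\|_F^2\le\big(1-\frac1{5\Lambda^2}\big)\|B\|_F^2$.*

*Proof.* (i) Regroup the sum of $\|\delta_Sw_v\|^2$ over $v\in V_\ell$ by parents. The columns of $C_0$ have no neighbors in $V_3$, so this sum is at most $\kappa^2\rho\|\delta_{V_{\ell-1}}\|_F^2$. Hence

$$\|\delta_{V_\ell}\|_F\le\kappa\rho^{-1/2}\|P_\Omega E\|_F+\kappa^2\|\delta_{V_{\ell-1}}\|_F.$$

By induction $\|\delta_{V_\ell}\|_F\le(2\kappa^2)^\ell\rho^{-1/2}\|P_\Omega E\|_F$. Sum over $\ell\le2K$.

(ii) Write $T=YH^T+F\Sigma Y'^T$. The substitution $(Y,Y')\to(Y+F\Sigma G^T,\,Y'-HG)$ preserves $T$ for any $\rho\times\rho$ matrix $G$, so we can arrange that $W_{C_0}^+Y'_{C_0,:}=0$. Let $\delta_v^T$ be the rows of $Y$ and $Y'$. Then $\delta_i=W_{C_0}^+T_{i,C_0}$ for $i\in V_1$, and (4.3) holds with $E=T$. Apply (i) and the bound $\|T\|_F\le2\kappa\sqrt m\,\|\delta\|_F$.

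(iii) Let $B=P_\Omega T$, and use the representation from (ii). Then $B=B_1+B_2$, where $B_1=P_\Omega(YH^T)$ has norm at most $\kappa\sqrt\rho\,\|\delta\|_F$. By (i), both $B_1$ and $B_2$ have norm at most $\Lambda\|B\|_F$. Since $\|B\|_F^2=\langle\Pi_1B,B_1\rangle+\langle\Pi_2B,B_2\rangle$, we obtain

$$\|B\|_F\le\Lambda(2a+b),\qquad a:=\|\Pi_1B\|_F,\quad b:=\|\Pi_2(I-\Pi_1)B\|_F.$$

Thus $a^2+b^2\ge\|B\|_F^2/(5\Lambda^2)$, and the left-hand side of (iii) equals $\|B\|_F^2-a^2-b^2$. □

### 4.4 Proof of Theorem 4.1

*Step 1: the trace.* Choose $c_0$ so that $1/(c_0-1)<1/(c-1)+\epsilon/3$, and then choose $K$. By Lemma 4.2(ii), $\|(\mu A_\Omega)^{-1}\|\le C\Lambda^2$ for a constant $C$ independent of $t$. Therefore

$$\mathrm{tr}(\mu A_\Omega)^{-1}\le(1+Ct\Lambda^2)\,\mathrm{tr}(\mu A_\Omega+tI)^{-1}.$$

On the event $\kappa\le2\kappa_0$ the value $\Lambda$ is bounded by a constant independent of $t$. By (4.2) the complementary event contributes $o(\bar N)$ to the expectation. Choose $t$ small, and take a regular pattern satisfying (4.1). By (3.2) and Lemma 3.1, for large $n$,

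$$\frac{\mathbb E\,\mathrm{tr}\,A_\Omega^{-1}}{mn}\le\frac1{c-1}+\frac\epsilon2. \tag{4.4}$$

*Step 2: the limit $\tau\to0$.* Here $n$ is fixed and large. Let $\hat L$ be the $\rho$-truncation of the seed, so that $\|\hat L-L_{V_1,C_0}\|_F\le2\tau\|P_\Omega Z\|_F$. As long as all matrices $\hat W_S$ have full column rank, the output does not depend on which basis of $\mathrm{range}(\hat L)$ is used at stage 1. For the analysis use $\hat L(W_{C_0}^+)^T$, and write $\hat w_v=w_v+\tau\delta_v$. Then $\|\delta_{V_1}\|_F\le2\kappa\rho^{-1/2}\|P_\Omega Z\|_F$, and each refit gives

$$\delta_v=\hat W_S^+(Z_{v,S}-\delta_Sw_v). \tag{4.5}$$

Every set $S$ used contains a parent set. So while $\tau\|\delta\|_F\le\sqrt\rho/(2\kappa)$, the matrices $\hat W_S$ have full rank and $\|\hat W_S^+\|\le2\kappa/\sqrt\rho$. Each of the $2K+2s$ rounds of refitting then multiplies $\|\delta\|_F+\|Z\|_F$ by at most $\kappa^2$ times a number depending on $n$.

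Consequently there are an exponent $r$, depending only on $K$ and $s$, and a number $C_n$ with the following property. On the event

$$\mathcal E:=\{C_n\kappa^r(1+\|Z\|_F)\,\tau\le1\},$$

stage 4 keeps the computed matrix, and $\|X-L\|_F\le C_n\kappa^r\tau\|Z\|_F$.

By (4.2) and Markov's inequality, $\mathcal E$ fails with probability $O(\tau^{10})$. We always have $\|X-L\|_F\le1/\tau+\|L\|_F$, so the failure contributes $O(\tau)$ to $\tau^{-2}\mathbb E\|X-L\|_F^2$.

The $\rho$-truncation is differentiable at a matrix of rank $\rho$. Hence, as $\tau\to0$, the vectors $\delta_v$ converge to the solution of (4.5) with $W_S$ in place of $\hat W_S$. It follows that $(X-L)/\tau$ converges to the matrix $T\in\mathcal T$ with entries $\delta_i^Tw_j+w_i^T\delta_j$. Dominated convergence gives

$$mn\cdot\mathrm{amp}=\mathbb E\|T\|_F^2.$$

*Step 3: the sweeps.* The matrix $T_*:=A_\Omega^{-1}P_{\mathcal T}P_\Omega Z$ minimizes $\|P_\Omega(T-Z)\|_F$ over $\mathcal T$, and $\mathbb E\|T_*\|_F^2=\mathbb E\,\mathrm{tr}\,A_\Omega^{-1}$. In the limit of Step 2, refitting all rows minimizes the same residual over the row vectors $\delta_i$. So it applies $I-\Pi_1$ to $B:=P_\Omega(T-T_*)$. Likewise refitting all columns applies $I-\Pi_2$.

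After the first refit of the columns at stage 3, the residual is no larger than it would be with all column vectors $\delta_j$ equal to 0. The row vectors are still those of stages 1 and 2. So at that moment Lemma 4.2(i), with $E=Z$, gives

$$\|B\|_F\le\|P_\Omega(T-Z)\|_F\le\Lambda\|P_\Omega Z\|_F.$$

After $s$ sweeps, parts (ii) and (iii) of the same lemma give

$$\frac{\mathbb E\|T-T_*\|_F^2}{mn}\le\frac q{\rho n}\,\mathbb E\Big[\Lambda^4\Big(1-\frac1{5\Lambda^2}\Big)^s\Big].$$

Here $q/(\rho n)=O(1)$. By (4.2), a sufficiently large constant $s$ makes the right-hand side arbitrarily small for all large $n$. Combine this with (4.4) by the triangle inequality in $L^2$. □

## Appendix

## A Probabilistic background

**Theorem A.1.** [BLM13, Theorems 5.6 and 3.1.]

*(i) If $\phi$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\Pr\{|\phi-\mathbb E\phi|>\lambda u\}\le2e^{-u^2/2}$ for $u\ge0$.*

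*(ii) (Efron–Stein.) The variance of a square integrable function of independent arguments is at most the sum, over the arguments, of its expected conditional variance given all the other arguments.*

**Theorem A.2.** *Let $W$ be a $d\times\rho$ standard Gaussian matrix with $d\ge\rho$.*

*(i) [DS01, Theorem II.13.] For $u\ge0$, with probability at least $1-2e^{-u^2/2}$ all singular values of $W$ lie within $\sqrt\rho+u$ of $\sqrt d$.*

*(ii) [HMT11, Proposition 10.4.] If $\rho\ge2$, $d\ge\rho+4$ and $u\ge1$, then $\Pr\big\{\|W^+\|\ge u\,\frac{e\sqrt d}{d-\rho+1}\big\}\le u^{-(d-\rho)}$.*

## References

[BLM13] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[CFMY19] Y. Chen, J. Fan, C. Ma, Y. Yan, Inference and Uncertainty Quantification for Noisy Matrix Completion, *Proc. Natl. Acad. Sci. USA*, **116**, 2019.

[CP10] E. J. Candès, Y. Plan, Matrix Completion with Noise, *Proc. IEEE*, **98**, 2010.

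[DS01] K. R. Davidson, S. J. Szarek, Local Operator Theory, Random Matrices and Banach Spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North Holland, 2001.

[EW26] E. N. Epperly, R. J. Webber, Sharp Analysis of Sketched Least Squares and Randomized Low-rank Approximation, arXiv:2605.19096, 2026.

[GL95] R. D. Gill, B. Y. Levit, Applications of the van Trees Inequality: a Bayesian Cramér–Rao Bound, *Bernoulli*, **1**, 1995.

[H26] L. Huang, Revisiting CUR Perturbation Analysis: A Local Tangent-Space Expansion, arXiv:2605.13437, 2026.

[HMT11] N. Halko, P. G. Martinsson, J. A. Tropp, Finding Structure with Randomness, *SIAM Review*, **53**, 2011.

[KKMSZ16] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, L. Zdeborová, Phase Transitions and Sample Complexity in Bayes-Optimal Matrix Factorization, *IEEE Trans. Inform. Theory*, **62**, 2016.

[KLT11] V. Koltchinskii, K. Lounici, A. B. Tsybakov, Nuclear-norm Penalization and Optimal Rates for Noisy Low-rank Matrix Completion, *Ann. Statist.*, **39**, 2011.

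[KMSSZ12] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová, Statistical-Physics-Based Reconstruction in Compressed Sensing, *Phys. Rev. X*, **2**, 2012.

[M22] J. Mourtada, Exact Minimax Risk for Linear Least Squares, and the Lower Tail of Sample Covariance Matrices, *Ann. Statist.*, **50**, 2022.

[MJD09] R. Meka, P. Jain, I. S. Dhillon, Matrix Completion from Power-Law Distributed Samples, *Advances in Neural Information Processing Systems*, **22**, 2009.

[MP67] V. A. Marchenko, L. A. Pastur, Distribution of Eigenvalues for Some Sets of Random Matrices, *Math. USSR-Sbornik*, **1**, 1967.

[NW12] S. Negahban, M. J. Wainwright, Restricted Strong Convexity and Weighted Matrix Completion: Optimal Bounds with Noise, *J. Mach. Learn. Res.*, **13**, 2012.

[PLSZ19] V. Y. Pan, Q. Luan, J. Svadlenka, L. Zhao, CUR Low Rank Approximation of a Matrix at Sub-linear Cost, preprint, 2019.

[TN11] G. Tang, A. Nehorai, Lower Bounds on the Mean-Squared Error of Low-Rank Matrix Reconstruction, *IEEE Trans. Signal Process.*, **59**, 2011.

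[ZO21] N. L. Zamarashkin, A. I. Osinsky, On the Accuracy of Cross and Column Low-Rank Maxvol Approximations in Average, *Comput. Math. Math. Phys.*, **61**, 2021.
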